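# The best approximation factor of deterministic bounded archivers in multi-objective stochastic search

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how closely stochastic search with an archive of bounded capacity can approach the best $N$-point approximation of the Pareto set of a $k$-objective problem. Quality is measured by additive $\epsilon$-dominance. The generating process is only assumed to return infinitely often to every open part of the compact domain. For deterministic archivers, in the worst case over $N$ and over all problems, the answer is the factor $\max\{1,k-2\}$. We construct an archiver that almost surely settles on at most $N$ solutions within $\max\{1,k-2\}+\eta$ times the optimal error, up to an arbitrarily small additive tolerance. Its capacity is large, but depends only on $k$, $N$ and $\eta$. Conversely, for $N\ge(k-1)2^{k-1}$, no finite capacity guarantees a factor below $k-2$ on all finite domains, even if every stored point counts toward the approximation. This lower bound extends to randomized archivers when the generator may read the archive. If the generator cannot do so, randomization gives a factor arbitrarily close to 2 for every $k$.

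**Keywords** Multi-objective optimization · Bounded archiving · $\epsilon$-dominance · Convergence · Lower bounds

**Mathematics Subject Classification** 90C29 · 68W27 · 68W50

## 1 Introduction

A search algorithm for a multi-objective problem produces far more candidate solutions than it can keep, and a decision maker will look at only a few of them. If $N$ solutions are to be presented, the natural target is the smallest error $\epsilon_N$ with which $N$ points can approximately dominate the whole domain. Whether the search gets near this target depends on its archiver, the rule that decides which points to keep.

Archivers that maintain an approximation of prescribed accuracy were introduced in [7]. Schütze, Laumanns, Coello Coello, Dellnitz and Talbi [13] proved almost sure convergence of such strategies on compact domains. They require only that the generator reach every neighborhood, and they assume nothing about independence or waiting times. Their bounds on the archive size grow with the ratio of the objective ranges to the accuracy, however few points the problem actually needs.

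For a fixed capacity, Knowles and Corne [5] showed that an optimal approximation cannot be maintained at every step, which leaves open what can be reached in the limit. The multilevel grid archiver [8] converges on finite search spaces, with an accuracy expressed through its family of grids rather than through $\epsilon_N$. The limit-optimality studied in [9,10] excludes a better set in the sense of dominance, but gives no factor relative to $\epsilon_N$. Limits of archivers that never decrease the hypervolume are given in [2].

The comparison with $\epsilon_N$ has been studied for algorithms that have the point set, or an optimization oracle, at their disposal [4,6,14]. Translated to additive errors, the polynomial-time results include a factor of at most 9 for three objectives and $O(\log^*N)$ in general [4]. An archiver faces a different difficulty. It cannot choose what it sees, and it can never be sure that it has seen everything.

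In this article we determine the cost of this difficulty. Put

$$\rho_k:=\max\{1,k-2\}.$$

Section 3 constructs a deterministic archiver whose $N$ designated solutions eventually have error at most $(\rho_k+\eta)\epsilon_N+\tau$. Its capacity is independent of the problem and of $\tau>0$. For two and three objectives, the globally optimal error is thus approached arbitrarily well. Section 4 shows that, once $N\ge(k-1)2^{k-1}$, no deterministic archiver of finite capacity guarantees a factor below $k-2$ on all finite domains. The update rule is arbitrary: it need not follow an indicator or a preference relation, and it may change with the iteration number. The bound also holds for randomized archivers if the generator can read their state. Section 5 shows that this last condition is needed.

## 2 Background

We consider

$$\min_{x\in Q}F(x),\tag{MOP}$$

where $Q\subset\mathbb R^n$ is nonempty and compact, $F:Q\to\mathbb R^k$ is continuous, and $k\ge2$. Inequalities between vectors are componentwise, and a scalar added to a vector is added to each component. A vector $a$ *dominates* $y$ if $a\le y$ and $a\ne y$.

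**Definition 2.1** For $a,y\in\mathbb R^k$, a finite set $B\subset\mathbb R^k$ and a set $Y\subset\mathbb R^k$, let

$$\Delta(a,y):=\max\{0,\max_i(a_i-y_i)\},\qquad \Delta(B,y):=\min_{a\in B}\Delta(a,y),\qquad \Delta(B,Y):=\sup_{y\in Y}\Delta(B,y),$$

with $\min\emptyset=\infty$. The *error* of a finite set $A\subset Q$ is $E(A):=\Delta(F(A),F(Q))$, and

$$\epsilon_N:=\min\{E(A):A\subset Q,\ |A|\le N\}.$$

The function $\Delta$ satisfies the triangle inequality. The error is the additive epsilon indicator [16], and $A$ is an $(\epsilon,\dots,\epsilon)$-approximate Pareto set in the sense of [7,13] for every $\epsilon>E(A)$.

**Definition 2.2** The *state* of an *archiver of capacity $M$* is a list of at most $M$ points, with their objective values, together with a label from a fixed finite set. An update receives the state and a finite population. It returns a state whose points come from the old list or from the population. The archiver is not given $Q$. We write $A_l$ for the set of points stored after iteration $l$. The state may also designate a *solution set* $Z_l\subset A_l$ with $|Z_l|\le N$.

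**Algorithm 1** Stochastic search with an archive

```
start with the empty list and a fixed label
for l = 1, 2, ... do
    generate a finite population P_l ⊂ Q
    state := ArchiveUpdate(P_l, state)
```

A *randomized* archiver may use fresh random numbers in each update. A generator is *blind* if the sequence $(P_l)$ is produced independently of the archiver, as in [13]. It is *adaptive* if it may read the states. Our standing assumption is:

$$\text{Almost surely, every nonempty relatively open subset of }Q\text{ meets infinitely many }P_l.\tag{R}$$

If $Q$ has no isolated points, (R) is equivalent to the assumption of [13] that each neighborhood is almost surely met at least once. Indeed, an open set that is met only finitely often then contains a nonempty open set that is never met.

**Definition 2.3** A factor $\rho\ge 0$ is *attainable* for $k$ objectives if, for every $N$, there are a deterministic archiver of finite capacity and a constant $\tau$ such that

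$$\limsup_{l\to\infty}E(Z_l)\le\rho\,\epsilon_N+\tau\quad\text{almost surely}$$

for every (MOP) and every blind generator satisfying (R).

## 3 The algorithms

We first show that an archiver can simulate a bounded sequence of optimization queries. We then find a good $N$-point set with boundedly many queries.

Fix $h>0$. A *rounding* of $x\in Q$ is a vector $y\in h\mathbb Z^k$ with $\|y-F(x)\|_\infty<h$. Each point has between $1$ and $2^k$ roundings. Let $Y$ be the finite set of all roundings of points of $Q$. The points with a given rounding form a relatively open set. So, under (R), almost surely every $y\in Y$ occurs infinitely often as a rounding of a generated point.

Let

$$\epsilon:=\min\{\Delta(O,Y):O\subset Y,\ |O|\le N\},$$

and fix a minimizer $O$ that consists of nondominated elements of $Y$. If $Z'$ contains one rounding of each entry of a list $Z$ of points of $Q$, the triangle inequality gives

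$$\epsilon\le\epsilon_N+2h,\qquad E(Z)\le\Delta(Z',Y)+2h.\tag{1}$$

A *query* is a pair $(R,\varphi)$ with $R\subset\mathbb R^k$ and $\varphi:R\to\mathbb R$. Its *answer* is the lexicographically first minimizer of $\varphi$ on $Y\cap R$, or "none" if this set is empty. For instance, one query determines $\Delta(B,Y)$ for a given nonempty $B$. A *procedure of length $M$* asks at most $M$ queries, each determined by the earlier answers, and returns some of its answers.

Algorithm 2 simulates such a procedure with $M$ slots. A slot is either empty or holds a point with one of its roundings. The choice of rounding is recorded in the label. Let $(R_j,\varphi_j)$ be the $j$-th query of the procedure when the vectors in slots $1,\dots,j-1$ are taken as the earlier answers, with an empty slot meaning "none". If the procedure has stopped or cannot continue with these answers, put $R_j=\emptyset$.

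The set $Z_l$ consists of one stored point for each vector that the procedure returns on the slot contents. It is empty while this output is undefined.

**Algorithm 2** $ArchiveUpdateQuery$

```
for all p ∈ P and all roundings y of p do
    find the least j such that y ∈ R_j and either slot j is empty
        or y is a better answer to (R_j, φ_j) than the vector in slot j
    if such a j exists then
        write (p, y) into slot j and empty all later slots
```

**Lemma 3.1** *Under (R), the state of Algorithm 2 is almost surely eventually constant, and its slots then hold the true answers of the procedure on $Y$.*

*Proof* Slot $j$ is emptied whenever an earlier slot changes, so its vector, if it has one, always lies in $Y\cap R_j$. Suppose that slots $1,\dots,j-1$ hold the true answers. No element of $Y$ improves them, so they never change again, and $(R_j,\varphi_j)$ is the true $j$-th query. If its answer is "none", slot $j$ stays empty. Otherwise the answer occurs again and is written into slot $j$, unless it is already there. The claim follows by induction. □

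The value $\epsilon$ is unknown, and Algorithm 3 provides a first estimate. Its analysis adapts the center-capturing idea of Panigrahy and Vishwanathan [11]. Here and below, answers "none" are ignored when sets are formed.

**Algorithm 3** $(H,e):=Coarse$

```
H := {the lexicographically first element of Y}
repeat N times
    e := Δ(H,Y)
    for i = 1, ..., N+1 do
        c^i := argmin { y_1 + ... + y_k : y ∈ Y, Δ(H,y) > i·e/(N+2) }
    H := H ∪ {c^1, ..., c^(N+1)}
e := Δ(H,Y)
```

**Lemma 3.2** *Algorithm 3 asks at most $N(N+2)+2$ queries, and its output satisfies $e\le K\epsilon$, where $K:=k(N+2)$.*

*Proof* The count is immediate. The value $e$ never increases, so we may assume that $e>K\epsilon$ at the start of each round. Call $o\in O$ *captured* if $\Delta(H,o)\le(k-1)\epsilon$. We show that each round captures a new element of $O$. After $N$ rounds this gives $\Delta(H,Y)\le k\epsilon$.

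Put $r_i:=ie/(N+2)$, so that $r_1>k\epsilon$. One of the $N+1$ intervals $(r_{i-1},r_i]$, $1\le i\le N+1$, contains none of the numbers $\Delta(H,o)$, $o\in O$. For this $i$, the answer $c:=c^i$ exists because $r_i<e$. Choose $o\in O$ with $o\le c+\epsilon$. Then

$$\Delta(H,o)>r_i-\epsilon>r_{i-1},$$

and therefore $\Delta(H,o)>r_i$. Thus $o$ is not yet captured, and it was eligible in the query for $c$. Hence $\sum_jc_j\le\sum_jo_j$, and for every $m$,

$$c_m-o_m\le\sum_{j\ne m}(o_j-c_j)\le(k-1)\epsilon .$$

Adding $c$ captures $o$. □

Next we approximate a part of $Y$ in which some objectives only have to respect thresholds. For a nonempty $I\subset\{1,\dots,k\}$ and real thresholds $s=(s_j)_{j\notin I}$, put

$$Y(s):=\{y\in Y:y_j\le s_j\text{ for all }j\notin I\}.$$

Let $y|s$ denote $y$ with its coordinates outside $I$ replaced by the thresholds. Algorithm 4 depends on a scale $\delta>0$. It is a recursive form of the greedy sweep for two objectives [4,6,14], with all thresholds relaxed by $\delta$ at each level.

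**Algorithm 4** $B:=Sweep(I,s)$

```
i := max I
if |I| = 1 then return { argmin { y_i : y ∈ Y(s) } }
B := ∅
repeat N times
    w := argmin { y_i : y ∈ Y(s), Δ(B, y|s) > (|I|−1)δ }
    if w = none then return B
    s'_j := s_j + δ for j ∉ I;   s'_i := w_i + δ
    B := B ∪ Sweep(I \ {i}, s')
return B
```

**Lemma 3.3** *Algorithm 4 asks at most $|I|N^{|I|-1}$ queries. If $\delta\ge\epsilon$, then*

$$\Delta(B,y|s)\le(|I|-1)\delta\qquad\text{for all }y\in Y(s).\tag{2}$$

*Proof* The count follows from the recursion $q_1=1$, $q_m\le N(1+q_{m-1})$. We prove (2) by induction on $|I|$. The case $|I|=1$ is clear.

In a round with answer $w$, choose $o\in O$ with $o\le w+\delta$. Then $o\in Y(s')$, so after the round $\Delta(B,o|s')\le(|I|-2)\delta$. Let $y\in Y(s)$ violate (2) before the round, and suppose that $o\le y+\delta$. The choice of $w$ gives $w_i\le y_i$, and hence

$$o|s'\le (y|s)+\delta.$$

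So $y$ satisfies (2) after the round.

Consequently, no later violator $y$ satisfies $o\le y+\delta$. The elements $o$ chosen in different rounds are therefore distinct, and no violator is left after $N$ rounds. □

We want to replace each $o\in O$ by a single point. If two coordinates of $o$ can be replaced by known thresholds, Lemma 3.3 supplies a substitute at a cost of $(k-3)\delta$. The following construction provides these thresholds.

Fix $\theta\in(0,1]$. If $e>0$, define the *scales*

$$\delta=(1+\theta)^je/K,\qquad 0\le j\le\lceil\log_{1+\theta}(K/\theta)\rceil .$$

By Lemma 3.2,

$$e\le\theta\epsilon,\quad\text{or some scale satisfies }\ \epsilon\le\delta\le(1+\theta)\epsilon.\tag{3}$$

For a scale $\delta$ and $1\le i\le k$, let

$$G_i:=\bigcup_{a\in H}[a_i-e-\delta,\ a_i+e+\delta],\qquad L_i:=\{a_i+m\theta\delta:\ a\in H,\ m\in\mathbb Z,\ |m|\theta\delta\le e+3\delta\}.$$

Then

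$$L_i\cap[t,t+\theta\delta]\ne\emptyset\quad\text{whenever }t\text{ is within distance }\delta\text{ of }G_i.\tag{4}$$

For a finite $Z\subset Y$, define

$$Y_Z:=\{y\in Y:\ \text{no }a\in H\text{ dominates }y,\ \ \Delta(Z,y)>(k-2+\theta)\delta\}.$$

Every element of $Y$ lies above a nondominated one. Hence $Y_Z=\emptyset$ implies $\Delta(Z,Y)\le(k-2+\theta)\delta$.

**Algorithm 5** $Grow(Z,m)$, for $k\ge3$

```
record Z as a candidate;  if m = N then return
v := argmin { y_1 : y ∈ Y_Z };  if v = none then return
w := argmin { y_k : y ∈ Y_Z, y_k ∉ G_k }
L'_i := L_i for all i
add v_1 + δ to L'_1;  if w ≠ none then add w_k + δ to L'_k
for all i < k, s_i ∈ L'_i and s_k ∈ L'_k do
    for all z ∈ Sweep({1,...,k} \ {i,k}, (s_i, s_k)) do
        Grow(Z ∪ {z}, m+1)
```

**Lemma 3.4** *Let $k\ge3$ and let $\delta\ge\epsilon$ be a scale. Then $Grow(\emptyset,0)$ records a set $Z$ with $|Z|\le N$ and $Y_Z=\emptyset$.*

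*Proof* For $o\in O$ put $Y_Z(o):=\{y\in Y_Z:o\le y+\delta\}$, and call $o$ *open* if this set is nonempty. These sets cover $Y_Z$ and shrink as $Z$ grows. It suffices to show that, if $Y_Z\ne\emptyset$, one of the recursive calls has fewer open elements.

We will find an open $o$, an index $i<k$, and thresholds $s_i\in L_i'$ and $s_k\in L'_k$ such that

$$o_j\le s_j\le y_j+(1+\theta)\delta\qquad\text{for }j\in\{i,k\}\text{ and all }y\in Y_Z(o).\tag{5}$$

Then $o\in Y(s)$, and Lemma 3.3 gives $z$ with $\Delta(z,o|s)\le(k-3)\delta$. By (5), we have $\Delta(o|s,y)\le(1+\theta)\delta$ for all $y\in Y_Z(o)$. So $o$ is no longer open once $z$ is added.

Note that if $o_j\in G_j$, then (4) gives $s_j\in L_j\cap[o_j,o_j+\theta\delta]$, which satisfies (5) for this $j$.

Call $o$ *anchored* if $o_i\in G_i$ for some $i<k$. We claim:

$$\text{if }o\text{ is not anchored, then }o_k\in G_k\text{ and }y_k\in G_k\text{ for all }y\in Y_Z(o).\tag{6}$$

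To see this, take $a\in H$ with $a\le o+e$. For $i<k$ we have $|a_i-o_i|>e+\delta$, so $a_i<o_i-\delta$. Since $o$ is nondominated, $a_k-e\le o_k<a_k$. Any $y\in Y_Z(o)$ has $y_i>a_i$ for all $i<k$ and is not dominated by $a$. Thus $a_k-e-\delta\le y_k<a_k$, which proves (6).

*Case A: some open element is anchored.* If $w$ exists, choose $o\in O$ with $o\le w+\delta$. This element is open, and it is anchored by (6). If $w$ does not exist, choose any open anchored $o$. In both situations, anchoring provides $i$ and $s_i$.

For each $y\in Y_Z(o)$, the list $L'_k$ meets $[o_k,\ y_k+(1+\theta)\delta]$. If $y_k\in G_k$, this follows from (4) with $t=y_k+\delta$. Otherwise $w$ exists and $o_k\le w_k+\delta\le y_k+\delta$. Hence the least $s_k\in L'_k$ with $s_k\ge o_k$ satisfies (5).

*Case B: no open element is anchored.* Choose $o\in O$ with $o\le v+\delta$. It is open, so $o_k\in G_k$ by (6), and this provides $s_k$. By the choice of $v$, we can take $i=1$ and $s_1=v_1+\delta$. □

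**Theorem 3.5** *Let $k\ge2$, $N\ge1$, $0<\eta\le1$ and $\tau>0$. There is a deterministic archiver of capacity $(kN/\eta)^{O(kN)}$, independent of $\tau$, with the following property. For every (MOP) and every blind or adaptive generator satisfying (R), almost surely the state is eventually constant, with*

$$|Z_l|\le N\quad\text{and}\quad E(Z_l)\le(\rho_k+\eta)\,\epsilon_N+\tau .$$

*Proof* For $k=2$, append a constant third objective. So let $k\ge3$, and put $\theta:=\eta/k$ and $h:=\tau/(2k)$. Consider the following procedure.

1. Run $Coarse$, and record every subset of $H$ with at most $N$ elements.
2. If $e>0$, run $Grow(\emptyset,0)$ for every scale.
3. Determine $\Delta(Z,Y)$ for each nonempty recorded set, and return a best one.

Suppose that $e\le\theta\epsilon$. Replacing each $o\in O$ by some $a\in H$ with $a\le o+e$ gives a recorded set with $\Delta(Z,Y)\le(1+\theta)\epsilon$. Otherwise, (3) and Lemma 3.4 give a recorded set with

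$$\Delta(Z,Y)\le(k-2+\theta)(1+\theta)\epsilon .$$

In both cases the output satisfies $\Delta(Z,Y)\le(k-2+\eta)\epsilon$.

Since $|H|=O(N^2)$ and $e\le K\delta$, each list $L_i'$ has $O(k^2N^3/\eta)$ elements. By Lemma 3.3, a call of $Grow$ therefore makes $O(k^6N^{k+3}/\eta^2)$ queries and direct recursive calls. The recursion has depth $N$, so the procedure has length $(kN/\eta)^{O(kN)}$.

Now apply Lemma 3.1 and (1). The additive loss is $2h(k-1+\eta)\le\tau$. □

If every stored point may be used in the approximation, polynomial capacity suffices.

**Theorem 3.6** *Under the assumptions of Theorem 3.5, there is a deterministic archiver of capacity $O_{k,\eta}(N^{k+1})$ whose state is almost surely eventually constant, with $E(A_l)\le(k-2+\eta)\epsilon_N+\tau$.*

*Proof* Put $\theta:=\eta/k$ and $h:=\tau/(2k)$. Run $Coarse$, and then run $Sweep(\{1,\dots,k\}\setminus\{i\},s_i)$ for every scale, every $i$ and every $s_i\in L_i$.

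If $e\le\theta\epsilon$, the set $H$ already suffices. Otherwise take the scale from (3). Let $y\in Y$ be nondominated, and choose $a\in H$ with $a\le y+e$. For some $i$ we have $y_i\le a_i$, and hence $y_i\in G_i$. By (4), some $s_i\in L_i$ lies in $[y_i,y_i+\theta\delta]$. The corresponding sweep gives

$$\Delta(B,y)\le(k-2+\theta)\delta\le(k-2+\eta)\epsilon.$$

We have $|L_i|=O(N^2(e/\delta+3)/\theta)$, and these sizes sum to $O_{k,\eta}(N^3)$ over all scales. Each sweep asks at most $kN^{k-2}$ queries. Lemma 3.1 and (1) finish the proof. □

**Remark 3.7** The solutions in Theorem 3.5 can also be made to approach the Pareto set, by the replacement rule of [13]. Give each point of $Z_l$ a companion. Reset the companion to that point whenever a slot changes, and otherwise replace it by any generated point that dominates it. This needs $N$ further slots, and the companions satisfy the same error bound.

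After the last reset, the objective vector of a companion decreases to $F(x^*)$ for each of its accumulation points $x^*$. If some point were strictly better than $x^*$ in all objectives, an open set of points would be, and (R) would give a contradiction. So $x^*$ is weakly Pareto optimal. If all weak Pareto points are Pareto points, as in [13, Theorem 3.6], the distance of the companions from the Pareto set tends to zero.

## 4 Bounds for archives of any finite size

We now show that no finite capacity improves on the factor $k-2$. In this section the update may be randomized, may inspect the decision vectors, and may depend arbitrarily on the iteration number.

**Theorem 4.1** *Let $k\ge3$, $N\ge(k-1)2^{k-1}$ and $\lambda>0$. There is a polynomial map $F$ with $k$ components such that, for every archiver of finite capacity, there are a finite domain $Q$ with $\epsilon_N\le\lambda$ and an adaptive generator satisfying (R) for which*

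$$\mathbb P\big(E(A_l)\ge(k-2)\lambda\ \text{ for infinitely many }l\big)>0 .$$

*If the archiver is deterministic, the generator can be taken to be a fixed sequence of populations.*

We first describe the problems. We then reduce the archiver to a system that depends neither on time nor on numerical values. Finally we show that such a system, if it never fails, can be forced to store arbitrarily many points.

### 4.1 The problems

Put $d:=k-1$. For $(u,b)\in\mathbb R^d\times\mathbb R^d$, let

$$F(u,b):=\lambda\big(ku_1(1-b_1),\ \dots,\ ku_d(1-b_d),\ b_1+\dots+b_d\big).$$

A *site* is a vector $u$ of $d$ positive integers. With $x^0:=(0,(1,\dots,1))$, define for a site $u$ and a finite nonempty set $U$ of sites

$$P(u):=\{x^0\}\cup\big(\{u\}\times\{0,1\}^d\big),\qquad Q(U):=\bigcup_{u\in U}P(u).$$

The *sites of a state* are the $u$-parts of its points other than $x^0$.

We say that $u$ *beats* $v$ if $u_i<v_i$ for at least $d-1$ indices $i$. For $d=3$ this is the majority relation of three linear orders, whose dominating sets are studied in [1]. A finite nonempty set $U$ is *admissible* if it has a subset $D$ with $|D|\le d$ such that every element of $U\setminus D$ is beaten by an element of $D$.

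**Lemma 4.2** *Let $Q=Q(U)$.*

*(a) If $U$ is admissible, then $\epsilon_N\le\lambda$.*

*(b) If some $u\in U$ beats all sites of the current state, then $E(A_l)\ge(k-2)\lambda$.*

*Proof* (a) Take the set $D\times\{0,1\}^d$. It has at most $N$ points, and its image contains $F(x^0)$. Suppose that $u\in D$ beats $v$, so that $u_j<v_j$ for all $j$ other than some $i$. Given $b$, obtain $b'$ by setting the $i$-th entry to $1$. Then $F(u,b')\le F(v,b)+\lambda$.

(b) We compare each stored point with $(u,0)\in Q$. If its $b$-part has at least $d-1$ ones, it is worse by at least $(d-1)\lambda=(k-2)\lambda$ in the last objective. Any other stored point $(v,b)$ has at least two indices with $b_i=0$. For one of them $u_i<v_i$, and in that objective the point is worse by at least $k\lambda$. □

### 4.2 Reduction to an invariant system

Fix an archiver of capacity $M$. There are countably many states whose points lie in the sets $P(u)$. For $a<b$, let $p_{a,b}(\sigma,u,\sigma')$ be the probability of passing from state $\sigma$ after iteration $a$ to state $\sigma'$ after iteration $b$, when all populations in between equal $P(u)$. For given $\sigma$ and $u$, only finitely many $\sigma'$ are possible.

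If all populations equal $\{x^0\}$, only finitely many states can occur. One of them, $\sigma_0$, therefore has positive probability at all times in an infinite set $T$. This state has no sites.

By diagonal selection, we can shrink $T$ so that $p_a:=\lim_{b\in T}p_{a,b}$ exists pointwise for every $a$. We shrink it again so that $p:=\lim_{a\in T}p_a$ exists pointwise. Enumerating the triples, we then choose $l_1<l_2<\dots$ successively in $T$ so that each triple satisfies

$$|p_{l_m,l_{m+1}}(\sigma,u,\sigma')-p(\sigma,u,\sigma')|\le2^{-m}\quad\text{for all large }m.\tag{7}$$

Each $p(\sigma,u,\cdot)$ is a probability distribution. We call $\sigma'$ a *successor* of $\sigma$ under the *input* $u$ if $p(\sigma,u,\sigma')>0$. Reachability below always refers to this relation.

**Definition 4.3** Let $\mathcal T$ be a finite nonempty set of pairs $(\sigma,u)$. Its states are the first components of these pairs, and $U(\mathcal T)$ is the set of second components. We call $\mathcal T$ a *trap* if every successor of a pair in $\mathcal T$ is a state of $\mathcal T$, and these transitions make its states strongly connected. A trap is *fatal* if

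(i) $U(\mathcal T)$ is admissible, and

(ii) one of its states is reachable from $\sigma_0$ with inputs in $U(\mathcal T)$, and some element of $U(\mathcal T)$ beats all sites of that state.

Traps are the end components used for Markov decision processes [3].

**Lemma 4.4** *If a fatal trap exists, the conclusion of Theorem 4.1 holds for the archiver.*

*Proof* Let $U=U(\mathcal T)$ and $Q=Q(U)$. Then $\epsilon_N\le\lambda$ by Lemma 4.2(a).

The generator supplies $\{x^0\}$ until time $l_{m_0}$, for a large $m_0$. Afterwards it supplies one population $P(u)$ throughout each interval $(l_m,l_{m+1}]$, and it inspects the state only at the times $l_m$. It first follows a fixed path from $\sigma_0$ into $\mathcal T$ with inputs in $U$. At a state $\sigma$ of the trap, it then chooses $u$ uniformly among the inputs with $(\sigma,u)\in\mathcal T$. If the state at time $l_{m_0}$ is not $\sigma_0$, or later departs from the path or the trap, the generator cycles through $U$ forever.

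By (7), the trap is reached along the path with positive probability, and the conditional probability of leaving it in interval $m$ is $O(2^{-m})$. So, with positive probability, no departure occurs. All transitions of the trap have conditional probabilities bounded away from zero. By strong connectivity and the conditional Borel–Cantelli lemma, almost every run without a departure uses every pair of $\mathcal T$ infinitely often.

Thus (R) holds whether or not a departure occurs, and Lemma 4.2(b) gives the claim. For a deterministic archiver, fix one realization of the populations that uses every pair infinitely often and has no departure. □

Next we remove the dependence on numerical values, in the manner of Yao [15]. We use Ramsey's theorem [12]: if the $r$-element subsets of $\mathbb N$ are colored with finitely many colors, there is an infinite set all of whose $r$-element subsets have the same color.

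A possible transition $(\sigma,u,\sigma')$ involves at most $r:=d(M+1)$ values of site coordinates. Call it a *pattern* if all these values lie in $\{1,\dots,r\}$. There are finitely many patterns. Color $\{n_1<\dots<n_r\}$ by the set of patterns that become successor transitions when each value $i$ is replaced by $n_i$. Let $\mathcal N$ be an infinite homogeneous set.

Any smaller subset of $\mathcal N$ can be padded to size $r$ with larger elements of $\mathcal N$. Hence, among triples with site coordinates in $\mathcal N$, the successor relation is invariant under increasing substitutions of the values.

We can therefore define the system on the real sites

$$\Omega:=(1,2)\times(2,3)\times\dots\times(d,d+1).$$

A triple over $\Omega$ is a successor transition if it becomes one under some, and hence every, increasing map of its site coordinates into $\mathcal N$. This system has two properties.

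- It is invariant under the increasing bijections of $\mathbb R$ that preserve the sides of $\Omega$, acting on all site coordinates.
- Its restriction to a finite set of sites is isomorphic to a restriction of the original system. The isomorphism fixes $\sigma_0$ and preserves "beats". So a fatal trap over $\Omega$ yields one for the archiver.

Give all successors of a pair equal probability. A *strategy* chooses each input from the history of the run. Suppose that it uses finitely many inputs, so that finitely many states occur. Then, on almost every infinite run,

$$\text{the pairs that occur infinitely often form a trap.}\tag{8}$$

Indeed, each successor of such a pair follows it infinitely often, and a tail of the run connects all these states.

### 4.3 Filling the archive

A *box* $C\subset\Omega$ is a product of $d$ nonempty open intervals, its *sides*. A finite set $V\subset\Omega$ is *behind* $C$ if no coordinate of a site of $V$ lies in a side of $C$, and every site of $C$ beats every site of $V$.

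**Lemma 4.5** *Suppose that there is no fatal trap over $\Omega$. Let $m\ge0$, let $V$ be behind a box $C$, and let $\sigma$ be reachable from $\sigma_0$ with inputs in $V$. Then there is a strategy with finitely many inputs, all in $V\cup C$, that leads from $\sigma$ almost surely to a state with at least $m$ distinct sites in $C$.*

*Proof* For $m=0$ there is nothing to prove. Assume the statement for $m$ and all choices of $C$, $V$ and $\sigma$.

*Step 1: a cycle of boxes.* We define boxes $D_j\subset C$, with indices taken modulo $d$. In the $i$-th side of $C$, choose $d$ disjoint open intervals. Assign them, from highest to lowest, to $D_i,D_{i+1},\dots,D_{i+d-1}$. Then $D_{j+1}$ lies below $D_j$ in all coordinates but one. Hence every finite subset of $V\cup D_j$ is behind $D_{j+1}$.

Let $\mathcal G_j$ be the set of states that are reachable from $\sigma$ with inputs in $V\cup C$ and have all their sites in $V\cup D_j$. In particular, $\sigma\in\mathcal G_0$.

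*Step 2: a history inside one box.* We claim that each $\gamma\in\mathcal G_j$ is reachable from $\sigma$ with inputs in $V\cup W$, for some finite nonempty $W\subset D_j$.

Take a path from $\sigma$ to $\gamma$ with inputs in $V\cup C$. In each side of $C$, there is an increasing bijection that fixes the coordinates of the sites of $\gamma$ and moves the finitely many input coordinates into the corresponding side of $D_j$. Extend these maps by the identity. The resulting map fixes $V$, $\sigma$ and $\gamma$, and the image of the path has the required form. If necessary, add a site of $D_j$ to make $W$ nonempty.

*Step 3: phases.* Let $\Gamma_j$ be the group of increasing bijections of $\mathbb R$ that are the identity outside the sides of $D_j$. It fixes $V$, $\sigma$ and every site of $D_{j+1}$, and it acts on $\mathcal G_j$. There are finitely many orbits, because $V$ and the label set are finite and at most $M$ sites in $D_j$ have only finitely many order types.

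For one representative $\gamma$ of each orbit, choose $W$ as in Step 2. The *$j$-phase from $\gamma$* is the following strategy.

1. Supply every element of $V\cup W$ once. The resulting state is one of finitely many, each reachable from $\sigma_0$ with inputs in $V\cup W$.
2. Apply the induction hypothesis to this state, the box $D_{j+1}$ and the set $V\cup W$.

The phase uses finitely many inputs, all in $V\cup W\cup D_{j+1}$. It almost surely ends in a state with at least $m$ sites in $D_{j+1}$.

For every other state of the orbit, choose $g\in\Gamma_j$ that maps $\gamma$ to it, and use the image of this phase under $g$, with $gW$ in place of $W$. The inputs in $D_{j+1}$ are unchanged by $g$. So there is a single finite set $U_{j+1}\subset D_{j+1}$ that contains the inputs from $D_{j+1}$ of all $j$-phases.

*Step 4: the strategy.* Starting from $\sigma$, run phases for $j=0,1,2,\dots$ modulo $d$. Stop as soon as the state has $m+1$ sites in $C$.

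If a $j$-phase ends without a stop, the state has exactly $m$ sites in $C$, and all of them lie in $D_{j+1}$. It therefore belongs to $\mathcal G_{j+1}$, so the next phase is defined. Moreover, its sites lie in $V\cup U_{j+1}$. Hence only finitely many states can start a phase, and the whole strategy uses finitely many inputs.

Suppose that, with positive probability, the strategy never stops. By (8), there is a run with infinitely many phases whose infinitely repeated pairs form a trap $\mathcal T$. For each $j$, some state $\gamma_j$ starts infinitely many $j$-phases of this run. Let $W_j\subset D_j$ be the set used by that phase. Then

$$V\cup\bigcup_jW_j\ \subset\ U(\mathcal T)\ \subset\ V\cup\bigcup_jD_j .$$

Choose one site from each $W_j$. Every element of $V\cup\bigcup_jD_j$ is beaten by one of these $d$ sites, so $U(\mathcal T)$ is admissible. The state $\gamma_0$ belongs to $\mathcal T$ and is reachable from $\sigma_0$ with inputs in $V\cup W_0$. Its sites lie in $V\cup D_0$, so any element of $W_1$ beats all of them. Thus $\mathcal T$ is fatal, which is a contradiction.

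The strategy therefore stops almost surely, and the statement holds for $m+1$. □

*Proof of Theorem 4.1* Suppose that there is no fatal trap over $\Omega$. Apply Lemma 4.5 with $C=\Omega$, $V=\emptyset$, $\sigma=\sigma_0$ and $m=M+1$. It yields a state with more than $M$ sites, which is impossible. So a fatal trap exists, and Lemma 4.4 applies. □

**Corollary 4.6** *For every $k\ge2$, the infimum of the attainable factors is $\max\{1,k-2\}$. The value is the same if Definition 2.3 admits randomized archivers and requires the guarantee for adaptive generators.*

*Proof* Theorem 3.5 gives the upper bound in both settings. A factor below $1$ is impossible, because $E(Z_l)\ge\epsilon_N$ and a problem with $\epsilon_N>0$ can be scaled up. Given $\rho<k-2$ and $\tau$, apply Theorem 4.1 with $\lambda>\tau/(k-2-\rho)$. □

**Remarks 4.7**

(a) Theorem 4.1 concerns the entire archive. For $k\ge3$ it therefore also shows that the factor in Theorem 3.6 is optimal. In the worst case over $N$, no capacity depending only on $k$ and $N$ improves on the limiting factor reached with capacities $O_{k,\eta}(N^{k+1})$.

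(b) The domains in Theorem 4.1 are finite, and the proof gives no useful bound on their objective ranges. The theorem does not restrict archivers whose size grows with these ranges, such as those of [7,13]. It makes no claim for a prescribed connected domain or for independent, identically distributed sampling.

## 5 Randomized archivers with blind generators

Against a randomized archiver, the generator of Theorem 4.1 reads the state. We show that this cannot be avoided.

**Theorem 5.1** *Let $k\ge2$, $N\ge1$, $0<\eta\le1$ and $\tau>0$. There is a randomized archiver of capacity $O(N^2+N\eta^{-1}\log(kN/\eta))$ with the following property. For every (MOP) and every blind generator satisfying (R), almost surely for all large $l$,*

$$E(A_l)\le(1+\eta)\epsilon_N+\tau\quad\text{and}\quad E(Z_l)\le2(1+\eta)\epsilon_N+\tau .$$

*Proof* We use the notation of Section 3, with $h:=\tau/10$ and $\theta:=\eta$. The archiver simulates $Coarse$ by Algorithm 2. It also keeps a sample $S$, and one set $X_j$ for each scale $\delta_j$. Each of these sets holds at most $N$ roundings, together with their points. The roundings $y^1,y^2,\dots$ of the generated points are processed one at a time, as follows.

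1. Remove $y^t$ from $S$ if it is present.
2. Toss a fair coin. On heads, insert $y^t$ into $S$, provided that $|S|<N$.
3. For each $j$ with $\Delta(X_j,y^t)>\delta_j$, set $X_j:=S$. Skip this step while the scales are undefined.

Since the generator is blind, we may condition on the sequence $(y^t)$, in which every element of $Y$ recurs. Consider the time after $Coarse$ has settled. We claim that eventually the stored vectors always include a set $X$ with $|X|\le N$ and $\Delta(X,Y)\le(1+\eta)\epsilon$.

If $e\le\eta\epsilon$, a subset of $H$ will do, as in Theorem 3.5. Otherwise take the scale $\delta_j$ from (3). Call $X_j$ *good* if $\Delta(X_j,Y)\le\delta_j$. A good set is never replaced, and $O$ is good.

Cut the sequence into consecutive finite blocks, each containing all of $Y$. For three consecutive blocks, define the following sets of times.

- $T_3$ consists of the first occurrences of the elements of $Y$ in the third block.
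- $T_2$ consists of the last occurrence of each $o\in O$ at or before each $t\in T_3$.
- $T_1$ consists of the last occurrence of each $y\in Y$ at or before each $t\in T_2\cup T_3$.

All these times lie in the three blocks. Also $T_2\subset T_1$ and $|T_1|\le(N+1)|Y|^2$. Consider the event that, for every $t\in T_1$, the coin shows heads exactly when $y^t\in O$.

On this event, $S$ contains no element outside $O$ at the times in $T_2\cup T_3$. Hence every insertion at a time in $T_2$ finds room, and $S=O$ at every time in $T_3$. If $X_j$ is not good when the third block begins, its first replacement in that block takes place at a time in $T_3$, and it becomes $O$.

These events have probability at least $2^{-(N+1)|Y|^2}$, and they are independent for disjoint triples of blocks. One of them occurs almost surely, which proves the claim.

Let $B$ be the set of all stored vectors. The archiver designates a subset $Z\subset B$ of at most $N$ elements that minimizes $\Delta(Z,B)$. Eventually $\Delta(B,Y)\le(1+\eta)\epsilon$, and

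$$\Delta(Z,Y)\le\Delta(Z,B)+\Delta(B,Y)\le\Delta(X,B)+\Delta(B,Y)\le2(1+\eta)\epsilon .$$

Both bounds now follow from (1). □

## 6 Conclusion and future work

When only recurrence of the generator is known, the best factor that deterministic archivers of bounded capacity can guarantee for all $N$ and all compact domains is $\max\{1,k-2\}$, as an infimum and up to an additive tolerance. Bounded memory thus forces no loss in the factor for two or three objectives, and each further objective adds exactly one to it. Randomization does not help if the generator reads the archive. For blind generators it brings the factor down to at most $2$, again as an infimum.

Three questions remain open. The capacity in Theorem 3.5 is exponential in $N\log N$, and we do not know whether polynomial capacity gives the same factor with only $N$ designated solutions. For $k\ge4$, our lower bound does not determine the optimal factor when $N<(k-1)2^{k-1}$. Finally, for randomized archivers with blind generators and $k\ge4$, the optimal factor for $N$ designated solutions lies between $1$ and $2$, and its value is unknown.
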